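\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Complexity of iterative Multilevel Monte Carlo for projected
McKean--Vlasov SDEs via strong error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Belomestny, Szpruch and Tan
for the iterative Multilevel Monte Carlo method with projected coefficients.
Under their summability conditions on the expansion of the kernels, and
exponential decay of the coefficients of the density, expectations are computed
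with mean-square error below $\epsilon^2$ at cost
$O(\epsilon^{-2}|\log\epsilon|^4)$. As in their theorem, an Euler step at
truncation order $K$ is charged $K$ operations. The algorithm is unchanged. The
proof uses no partial differential equation and no weak error expansion, and the
kernels and the payoff need only be Lipschitz.
\end{abstract}

\section{Introduction}

A McKean--Vlasov SDE describes a particle whose drift and diffusion respond to
its own law. Such equations go back to McKean \cite{McK} and are the limits of
large systems of weakly interacting diffusions; see Sznitman \cite{Szn}. Given
$T>0$ and an $r$-dimensional Brownian motion $W$ independent of $X_0$, we
consider
\begin{equation}\label{eq:mv}
dX_t=\int_{\R^d}\bar b(X_t,y)\,\mu_t(dy)\,dt
+\int_{\R^d}\bar\sigma(X_t,y)\,\mu_t(dy)\,dW_t,
\qquad \mu_t=\mathrm{Law}(X_t),\quad t\in[0,T].
\end{equation}
Simulating $N$ interacting particles takes $O(N^2)$ operations per time step.
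Belomestny and Schoenmakers \cite{BS} reduce this by expanding the kernels in an
orthonormal basis and truncating at order $K$, so that the law enters through
finitely many expectations. Szpruch, Tan and Tse \cite{STT} decouple the
particles by Picard iteration and run Multilevel Monte Carlo (MLMC) within each
iteration. Belomestny, Szpruch and Tan \cite{BST} combine the two methods. Their
main result, \cite[Theorem 4]{BST}, says that $\E[P(X_t)]$ can then be computed
with mean-square error (MSE) below $\epsilon^2$ at cost
$O(\epsilon^{-2}|\log\epsilon|^4)$. The hypotheses are recalled in
Section~\ref{sec:proj}, and the measure of cost in Section~\ref{sec:cost}.

The proof in \cite{BST} has two main parts. The truncation error is estimated
through a backward Kolmogorov equation, with two regularity lemmas and five
remainder terms. For the error of the iterative scheme,
\cite[Theorem 2]{BST}, the reader is referred to the method of \cite{STT}. That
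method needs a second PDE argument, giving weak order one for an Euler scheme
with random coefficients. It also needs moment bounds and time regularity for
the multilevel measure, in order to compare consecutive levels.

Our aim is to prove the complexity theorem without either part. We sketch the
argument here.
\begin{enumerate}
\item Weak order one is unnecessary. Bounding the bias by the strong error only
doubles the number of levels, and the order of the cost is the same.
\item Every simulated path can be compared with the exact solution of
\eqref{eq:mv} driven by the same noise. One Gronwall estimate
(Lemma~\ref{lem:strong}) then controls truncation, discretisation, iteration and
the level variances together.
\item The Gronwall constant is random, because it depends on the previous
multilevel estimate. This is an integral against a signed measure, whose total
variation may grow with the number of levels. Hoeffding's inequality bounds the
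second moment of the constant uniformly.
\end{enumerate}
The resulting Theorem~\ref{thm:cost}(i) is \cite[Theorem 4]{BST}, with its
smoothness assumptions weakened to Lipschitz continuity. We neither use nor
reprove the intermediate bound \cite[Theorem 2]{BST}, whose discretisation and
iteration terms are sharper than ours.

The ingredients have precedents. That a bias of order $1/2$ suffices is part of
the complexity theorem of Giles \cite{Giles}. Coupling with the exact solution
is the method of \cite{Szn}, and it is applied to projected particles in
\cite{BS}. Conditioning on earlier Picard steps is taken from \cite{STT}.
Bounding level variances by distances to the exact solution is familiar from
multilevel Picard approximations; see Hutzenthaler, Kruse and Nguyen \cite{HKN},
and \cite{NNS} for nonconstant diffusion. The closest recent analysis is that of
Bouillon and Samaey \cite{BoSa}. They use strong estimates alone to obtain cost
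$O(\epsilon^{-2-\delta})$, for any $\delta>0$, for a different, single-ensemble
scheme. They assume coefficients that are jointly Lipschitz in the state and the
estimated expectations, and the abstract framework of
\cite[Assumption 3.1]{STT} assumes a deterministic Lipschitz constant in the
state. Projected coefficients are products of estimated expectations and
functions of the state, which is why the third step above is needed.

\section{McKean--Vlasov SDEs with projected coefficients}\label{sec:proj}

\textbf{Projections.}
To treat drift and diffusion together, put $Z_t=(t,W_t)$ and write \eqref{eq:mv}
as
\[
dX_t=F(t,X_t)\,dZ_t,\qquad
F(t,x)=\int(\bar b,\bar\sigma)(x,y)\,\mu_t(dy)\in\R^{d\times(1+r)}.
\]
The setting is that of \cite{BST}. The family
$(\varphi_\bk)_{\bk\in\mathbb N_0^d}$ is an orthonormal basis of $L_2(\R^d,w)$
for a weight $w>0$. This space contains $\bar b(x,\cdot)$, $\bar\sigma(x,\cdot)$
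and, for $t>0$, the density of $\mu_t$ divided by $w$. With
\[
a_\bk(x)=\int(\bar b,\bar\sigma)(x,y)\,\varphi_\bk(y)w(y)\,dy,\qquad
\gamma_\bk(t)=\E[\varphi_\bk(X_t)],
\]
Parseval's identity gives $F(t,x)=\sum_\bk\gamma_\bk(t)a_\bk(x)$ for $t>0$. We
write $|\bk|=\max_ik_i$ and use the following assumptions.
\begin{description}
\item[(Lip)] The kernels $\bar b,\bar\sigma$ are globally Lipschitz, and
$\E|X_0|^4<\infty$.
\item[(AF)] $|\varphi_\bk|\le D_\bk$ and $\Lip(\varphi_\bk)\le L_\bk$ for some
constants $D_\bk,L_\bk$.
\item[(AC)] $|a_\bk(x)|\le A_\bk(1+|x|)$ and $\Lip(a_\bk)\le B_\bk$, where
\[
\sum_\bk\,(A_\bk+A_\bk L_\bk+B_\bk D_\bk)\le S
\quad\text{for some }S\in(0,\infty).
\]
\item[(AD)] $\sup_{0<t\le T}|\gamma_\bk(t)|\le c^\circ e^{-\gamma^\circ|\bk|}$
for some $c^\circ,\gamma^\circ>0$.
\end{description}

\begin{remark}
The hypotheses of \cite[Theorem 4]{BST} imply these. Its conditions (Ker-Reg)
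and ($\mu_0$-$L_p$) give (Lip). Its conditions (AF), (AC) and (AD) give ours,
with $a_\bk=(\alpha_\bk,\beta_\bk)$ and the constants for drift and diffusion
added together.
\end{remark}

We write $\|\xi\|_4=(\E|\xi|^4)^{1/4}$. The constants implied by $\lesssim$
depend only on the equation and the constants in the assumptions, and never on
the parameters or inputs of the algorithm. Under (Lip), equation \eqref{eq:mv}
has a unique solution \cite[Theorem 4.21]{CD}, and
$|F(t,x)-F(s,y)|\lesssim|x-y|+\E|X_t-X_s|$. The usual moment bounds for SDEs
with linearly growing coefficients \cite[Problem 5.3.15]{KS} therefore give
\begin{equation}\label{eq:reg}
\|X_t\|_4\lesssim1,\qquad
\|X_t-X_s\|_4^2+\|F(t,X_t)-F(s,X_s)\|_4^2\lesssim|t-s|.
\end{equation}
For progressively measurable $H$, the Burkholder--Davis--Gundy and Minkowski
inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\int_0^tH_s\,dZ_s\Big\|_4^2\lesssim\int_0^t\|H_s\|_4^2\,ds.
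\end{equation}

\subsection{Strong error analysis}

Fix $K\ge1$. An \emph{input} is a family $g=(g_\bk)_{|\bk|\le K}$ of bounded
deterministic functions of time, to be used in place of the unknown
$\gamma_\bk$. Its Lipschitz constant, its error and the truncation error are
measured by
\[
\Lambda(t)=\sum_{|\bk|\le K}B_\bk|g_\bk(t)|,\qquad
\delta(t)=\sum_{|\bk|\le K}A_\bk|g_\bk(t)-\gamma_\bk(t)|,\qquad
\tau_K=\sup_{0<t\le T}\sum_{|\bk|>K}A_\bk|\gamma_\bk(t)|.
\]
We have $|F(t,x)-\sum_{|\bk|\le K}\gamma_\bk(t)a_\bk(x)|\le\tau_K(1+|x|)$ for
$t>0$, and for $t=0$ by continuity. Replacing first $y$ by $x$ and then $g_\bk$
by $\gamma_\bk$, we obtain
\begin{equation}\label{eq:coef}
\Big|\sum_{|\bk|\le K}g_\bk(t)a_\bk(y)-F(t,x)\Big|
\le\Lambda(t)|y-x|+(\delta(t)+\tau_K)(1+|x|).
\end{equation}
For $\ell\ge0$ let $h_\ell=2^{-\ell}T$, $\Pi^\ell=\{0,h_\ell,\dots,T\}$ and
$\eta_\ell(t)=h_\ell\lfloor t/h_\ell\rfloor$. The Euler scheme of level $\ell$
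with input $g$ is
\begin{equation}\label{eq:euler}
dY^\ell_t=\sum_{|\bk|\le K}g_\bk(\eta_\ell(t))\,
a_\bk(Y^\ell_{\eta_\ell(t)})\,dZ_t,\qquad Y^\ell_0=X_0.
\end{equation}

\begin{lemma}\label{lem:strong}
Assume (Lip), (AF) and (AC). There is a constant $c_0>0$ such that, for all
$K,g,\ell$ and $t\in[0,T]$,
\[
\sup_{s\le t}\|Y^\ell_s-X_s\|_4^2\le c_0R_\ell(t),
\]
where
\[
R_\ell(t)=G_\ell\Big(h_\ell+\tau_K^2+\int_0^t\delta(\eta_\ell(s))^2ds\Big),
\qquad
G_\ell=\exp\Big(c_0\int_0^T\Lambda(\eta_\ell(s))^2ds\Big).
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $\rho(t)$. It is finite because the coefficients of
\eqref{eq:euler} grow linearly. Apply \eqref{eq:bdg} to $Y^\ell-X$. In the
integrand, use \eqref{eq:reg} to replace $F(s,X_s)$ by its value at time
$\eta_\ell(s)$, and then use \eqref{eq:coef}. For a suitable $c_0$ this gives
\[
\rho(t)\le c_0\Big(h_\ell+\tau_K^2+\int_0^t\delta(\eta_\ell(s))^2ds\Big)
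+c_0\int_0^t\Lambda(\eta_\ell(s))^2\rho(s)\,ds.
\]
Gronwall's lemma completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:coef} also yields the truncation estimate
\cite[Theorem 1]{BST}, although we shall not need it. Let $\tilde X$ solve
$d\tilde X_t=\sum_{|\bk|\le K}g_\bk(t)a_\bk(\tilde X_t)\,dZ_t$ with
$\tilde X_0=X_0$ and $g_\bk(t)=\E[\varphi_\bk(\tilde X_t)]$. Then $\Lambda\le S$
and $\delta(t)\le S\|\tilde X_t-X_t\|_4$. By \eqref{eq:bdg}, \eqref{eq:coef} and
Gronwall's lemma, $\|\tilde X_t-X_t\|_4\lesssim\tau_K$. Hence
\[
|\E[P(\tilde X_t)]-\E[P(X_t)]|\lesssim
\Lip(P)\sup_{|\bk|>K}\,\sup_{0<s\le T}|\gamma_\bk(s)|.
\]
This is the analogue of \cite[Theorem 1]{BS} for infinitely many particles.
\end{remark}

\section{Error of the iterative MLMC algorithm}

\textbf{One Picard step.}
Fix a finest level $L$, sample sizes $N_0,\dots,N_L$ and an input $g$, of which
only the values on $\Pi^L$ matter. For continuous $f:\R^d\to\R$, let
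$t\mapsto f^\ell_t$ be the piecewise linear interpolation of the values
$f(Y^\ell_s)$, $s\in\Pi^\ell$, and put $f^{-1}_t=0$. The MLMC estimator is
\begin{equation}\label{eq:mlmc}
\M_t(f)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}
(f^\ell_t-f^{\ell-1}_t)^{(\ell,i)},\qquad t\in\Pi^L,
\end{equation}
where each index $(\ell,i)$ refers to its own independent copy of $(X_0,W)$. The
interpolation is that of \cite[(2.3)]{STT}, and it allows each path to be
simulated on its own grid. All error bounds below hold, with the same proofs,
for the uninterpolated choice $f^\ell_t=f(Y^\ell_t)$ written in
\cite[(25)--(26)]{BST}.

\begin{lemma}\label{lem:step}
Assume (Lip), (AF) and (AC). Let $t\in\Pi^L$, $\nu=\sum_{\ell=0}^L1/N_\ell$ and
$R_{-1}=R_0$.
\begin{enumerate}
\item[(i)] If $\Lip(f)\le1$, then
\[
\|\M_t(f)-\E[f(X_t)]\|_4^2\lesssim
R_L(t)+\sum_{\ell=0}^L\frac{R_\ell(T)+R_{\ell-1}(T)}{N_\ell}.
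\]
\item[(ii)] If $|f|\le1$ and $0<\theta\le1/(32\nu)$, then
$\E\exp(\theta\M_t(f)^2)\le3e^{2\theta}$, whatever the input.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectations in \eqref{eq:mlmc} telescope, so
$\M_t(f)=\E[f(Y^L_t)]+V$. Here $V=\sum_j\xi_j$ is the sum of the centred terms
of \eqref{eq:mlmc}, which are independent.

(i) Since $\M_t(1)=1$, we may assume $f(0)=0$. By Lemma~\ref{lem:strong},
$|\E[f(Y^L_t)-f(X_t)]|^2\lesssim R_L(t)$. For $\ell\ge0$, the variable
$f^\ell_t$ is a convex combination of values $f(Y^\ell_s)$ with
$|s-t|\le h_\ell$. As $h_\ell\le R_\ell(T)$, Lemma~\ref{lem:strong} and
\eqref{eq:reg} give
\[
\|f^\ell_t-f(X_t)\|_4^2\lesssim R_\ell(T).
\]
This also holds for $\ell=-1$, because $\|X_t\|_4^2\lesssim h_0$. Expanding the
fourth power shows that $\E V^4\le3(\sum_j\|\xi_j\|_4^2)^2$. Therefore
\[
\|V\|_4^2\lesssim\sum_{\ell=0}^L\frac{\|f^\ell_t-f^{\ell-1}_t\|_4^2}{N_\ell}
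\lesssim\sum_{\ell=0}^L\frac{R_\ell(T)+R_{\ell-1}(T)}{N_\ell}.
\]

(ii) Hoeffding's inequality \cite[Theorem 2]{Hoe} states that
$\mathbb P(V^2>y)\le2\exp(-2y/\sum_jb_j^2)$ if each $\xi_j$ takes values in an
interval of length $b_j$. Here $b_j=4/N_\ell$ on level $\ell$, so
$\sum_jb_j^2=16\nu$ and $\mathbb P(V^2>y)\le2e^{-4\theta y}$. Thus
\[
\E e^{2\theta V^2}
=1+\int_0^\infty2\theta e^{2\theta y}\,\mathbb P(V^2>y)\,dy\le3.
\]
The claim follows from $\M_t(f)^2\le2+2V^2$.
\end{proof}

\noindent\textbf{The algorithm.}
Fix $M\ge1$ and sample sizes $N_{m,\ell}$, and put $g^{(-1)}=0$. For
$m=0,\dots,M$, let $\M^{(m)}$ be the estimator \eqref{eq:mlmc} with input
$g^{(m-1)}$, sample sizes $N_{m,0},\dots,N_{m,L}$ and fresh samples, and set
\[
g^{(m)}_\bk(t)=\M^{(m)}_t(\varphi_\bk),\qquad|\bk|\le K,\quad t\in\Pi^L.
\]
The output is $\M^{(M)}_t(P)$. This is the scheme \cite[(24)--(26)]{BST}. In
particular, all paths of step $0$ stay at their initial values.

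\begin{theorem}\label{thm:mse}
Assume (Lip), (AF) and (AC). There is a constant $\kappa>0$, independent of
$K,L,M$, with the following property. If $\sum_{\ell=0}^L1/N_{m,\ell}\le\kappa$
for $m=0,\dots,M$, then for every Lipschitz $P:\R^d\to\R$ and $t\in\Pi^L$,
\[
\E\big|\M^{(M)}_t(P)-\E[P(X_t)]\big|^2\lesssim\Lip(P)^2
\Big\{\tau_K^2+h_L+\sum_{m=1}^M4^{m-M}\sum_{\ell=0}^L\frac{h_\ell}{N_{m,\ell}}
+4^{-M}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\E_m$ denote expectation conditional on the samples of steps
$0,\dots,m-1$. Under $\E_m$ the input of step $m$ is fixed, so
Lemma~\ref{lem:step} applies to $\M^{(m)}$. Put
\[
\|\xi\|_{(m)}^2=\E\big[(\E_m|\xi|^4)^{1/2}\big].
\]
By Minkowski's inequality $\|\cdot\|_{(m)}$ is a norm, and
$\E|\xi|^2\le\|\xi\|_{(m)}^2$. For $\lambda>0$ define
\[
u_m=\max_{t\in\Pi^L}\ \sup_{\Lip(f)\le1}
e^{-\lambda t}\,\big\|\M^{(m)}_t(f)-\E[f(X_t)]\big\|_{(m)}^2.
\]
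Let $\theta=2c_0TS^2$ and suppose that $\kappa\le\min\{1,1/(32\theta)\}$. Until
$\lambda$ and $\kappa$ are chosen below, no implied constant depends on them.
Since $\M^{(0)}_t(f)$ is an average of copies of $f(X_0)$, we have
$u_0\lesssim1$. Now fix $m\ge1$, and let $\Lambda,\delta,G_\ell,R_\ell$ refer to
the input $g^{(m-1)}$.

\emph{The Gronwall factor.}
By (AC) there are probability weights $(p_\bk)_{|\bk|\le K}$ with
$B_\bk D_\bk\le Sp_\bk$. Then
$\Lambda(t)\le S\sum_\bk p_\bk|\M^{(m-1)}_t(\varphi_\bk/D_\bk)|$. Jensen's
inequality and Lemma~\ref{lem:step}(ii) give
\begin{equation}\label{eq:G}
\E_{m-1}[G_\ell^2]\le\frac1T\int_0^T\sum_{|\bk|\le K}p_\bk\,
\E_{m-1}\exp\big(\theta\,\M^{(m-1)}_{\eta_\ell(s)}(\varphi_\bk/D_\bk)^2\big)\,ds
\le3e^{2\theta}.
\end{equation}

\emph{The contraction.}
Let $s\in\Pi^L$. The Cauchy--Schwarz inequality under $\E_{m-1}$, the bound
\eqref{eq:G} and the triangle inequality yield
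\[
\E[G_\ell\,\delta(s)^2]\lesssim\|\delta(s)\|_{(m-1)}^2
\le\Big(\sum_{|\bk|\le K}A_\bk L_\bk\Big)^2e^{\lambda s}u_{m-1}
\le S^2e^{\lambda s}u_{m-1}.
\]
Also $\E G_\ell\lesssim1$ by \eqref{eq:G}. Since $\eta_\ell(s)\le s$, it follows
that
\[
\E R_\ell(t)\lesssim h_\ell+\tau_K^2+\lambda^{-1}e^{\lambda t}u_{m-1},
\qquad0\le\ell\le L.
\]
Apply Lemma~\ref{lem:step}(i) under $\E_m$, take expectations and insert this
bound. We obtain
\[
u_m\le c_1\Big\{\tau_K^2+h_L+\sum_{\ell=0}^L\frac{h_\ell}{N_{m,\ell}}\Big\}
+c_1\frac{1+\kappa e^{\lambda T}}{\lambda}\,u_{m-1},
\]
with $c_1$ independent of $\lambda$ and $\kappa$. Choose $\lambda=8c_1$ and
$\kappa=\min\{e^{-\lambda T},1/(32\theta)\}$. The coefficient of $u_{m-1}$ is
then at most $1/4$. Iterating over $m$ proves the theorem, because its left-hand
side is at most $\Lip(P)^2e^{\lambda T}u_M$.
\end{proof}

\section{Complexity}\label{sec:cost}

\textbf{Approximation of expectations.}
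Following \cite{BST}, we charge $K$ operations for each Euler step, so that the
cost is
\begin{equation}\label{eq:cost}
\mathcal C=K\sum_{m=0}^M\sum_{\ell=0}^LN_{m,\ell}\,h_\ell^{-1}.
\end{equation}
Interpolation does not affect this order. Summing the levels from coarse to fine
takes $O(2^L)$ operations for each function and each Picard step.

\begin{theorem}\label{thm:cost}
Assume (Lip), (AF), (AC) and (AD), and let $P$ be a Lipschitz function on $\R^d$
with values in $\R$ or $\R^d$. There is a constant $c$ such that, for every
$0<\epsilon<e^{-1}$, one can choose $M,K,L$ and the sample sizes so that
\[
\sup_{0\le t\le T}
\E\big|\M^{(M)}_{\eta_L(t)}(P)-\E[P(X_{\eta_L(t)})]\big|^2<\epsilon^2,
\]
with the cost \eqref{eq:cost} bounded as follows:
\begin{enumerate}
\item[(i)] $\mathcal C\le c\,\epsilon^{-2}|\log\epsilon|^4$, using sample sizes
$N_{m,\ell}=N_\ell$ that do not depend on $m$;
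\item[(ii)] $\mathcal C\le c\,\epsilon^{-2}|\log\epsilon|^3$, using sample sizes
that depend on $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Working componentwise, we may assume that $P$ is real-valued. For $L\ge1$ take
$M=L$, $K=\lceil L/\gamma^\circ\rceil$ and $n=\lceil1/\kappa\rceil(L+1)$, and set
\begin{equation}\label{eq:N}
\text{(i)}\quad N_{m,\ell}=n\,2^{L-\ell},\qquad\qquad
\text{(ii)}\quad N_{m,\ell}=n\,2^{\max\{m,\ell\}-\ell}.
\end{equation}
In both cases $\sum_\ell1/N_{m,\ell}\le\kappa$ and
$\sum_\ell h_\ell/N_{m,\ell}\le T2^{-m}$. By (AC) and (AD),
$\tau_K\le Sc^\circ e^{-L}$. Since $\sum_{m=1}^L4^{m-L}2^{-m}\le2^{1-L}$,
Theorem~\ref{thm:mse} gives
\begin{equation}\label{eq:rate}
\max_{t\in\Pi^L}\E\big|\M^{(M)}_t(P)-\E[P(X_t)]\big|^2\lesssim\Lip(P)^2\,2^{-L}.
\end{equation}
The costs in the two cases are
\begin{equation}\label{eq:work}
\text{(i)}\quad\mathcal C\lesssim Kn(L+1)^22^L\lesssim L^42^L,\qquad
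\text{(ii)}\quad\mathcal C\lesssim Kn\sum_{m,\ell=0}^L(2^m+2^\ell)
\lesssim L^32^L.
\end{equation}
Take the least $L\ge1$ for which the bound in \eqref{eq:rate} is below
$\epsilon^2$. Then $2^L=O(\epsilon^{-2})$ and $L=O(|\log\epsilon|)$, which proves
both claims.
\end{proof}

\begin{remark}\label{rem:count}
There are $(K+1)^d$ indices with $|\bk|\le K$, so the charge of $K$ per step used
in \cite{BST} matches the number of basis functions only when $d=1$. If $K$ is
replaced by $(K+1)^d$ in \eqref{eq:cost}, the same parameters give the
logarithmic exponents $d+3$ in (i) and $d+2$ in (ii). The idea of increasing the
sample sizes with $m$ comes from \cite{STT}. The exponent $3$ is mentioned,
without a derivation, in the conclusions of \cite{BST}.
\end{remark}

\noindent\textbf{Density estimation.}
Writing $\mu_t(y)$ for the density of $X_t$, we estimate it by
\[
\widehat\mu_t(y)=w(y)\sum_{|\bk|\le K}
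\M^{(M)}_{\eta_L(t)}(\varphi_\bk)\,\varphi_\bk(y).
\]

\begin{corollary}
Assume (Lip), (AF), (AC) and (AD), and suppose that
$\sum_{|\bk|\le K}\Lip(\varphi_\bk)^2=O(K^q)$ for some $q\ge0$. For every
$0<\epsilon<e^{-1}$, the parameters can be chosen so that
\[
\sup_{0<t\le T}\E\int|\widehat\mu_t(y)-\mu_t(y)|^2w(y)^{-1}dy<\epsilon^2.
\]
The cost \eqref{eq:cost} is $O(\epsilon^{-2}|\log\epsilon|^{4+q})$ with sample
sizes \eqref{eq:N}(i), and $O(\epsilon^{-2}|\log\epsilon|^{3+q})$ with sample
sizes \eqref{eq:N}(ii).
\end{corollary}

\begin{proof}
Choose the parameters in terms of $L$ as above. By Parseval's identity, the
expected integral equals
\[
\sum_{|\bk|\le K}\E\big|\M^{(M)}_{\eta_L(t)}(\varphi_\bk)-\gamma_\bk(t)\big|^2
+\sum_{|\bk|>K}\gamma_\bk(t)^2.
\]
By \eqref{eq:reg},
$|\gamma_\bk(t)-\gamma_\bk(\eta_L(t))|^2\lesssim\Lip(\varphi_\bk)^2h_L$. Together
with \eqref{eq:rate}, this shows that the first sum is $O(L^q2^{-L})$. By (AD),
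the second is at most a constant times
$e^{-\gamma^\circ K}\sum_\bk e^{-\gamma^\circ|\bk|}=O(2^{-L})$. The least $L$ that
brings the resulting bound below $\epsilon^2$ satisfies $L=O(|\log\epsilon|)$ and
$2^L=O(\epsilon^{-2}|\log\epsilon|^q)$. Now apply \eqref{eq:work}.
\end{proof}

The density calculation in \cite{BST} counts $K$ basis functions with uniformly
bounded Lipschitz constants. This is the case $q=1$, in which sample sizes (i)
give its bound $O(\epsilon^{-2}|\log\epsilon|^5)$. The Hermite functions in
dimension one satisfy $|\varphi_k|\le1$ and
$\varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}$. For them
$q=2$ is admissible, and sample sizes (ii) give the same bound.

\section{Conclusions}

The complexity theorem for iterative MLMC with projected coefficients follows
from one strong error estimate, two elementary bounds for sums of independent
variables, and a contraction in a weighted norm. Given the summability condition
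(AC) and the decay condition (AD), Lipschitz continuity of the kernels and the
payoff is enough. Condition (AD) serves only to keep the truncation order
logarithmic in the accuracy.

\end{document}
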